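# How Much Trust Survives: Global and Stochastic Dynamics of the Symmetric N-Player Trust Game in Well-Mixed Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many exchanges take place only if one party is willing to rely on another. The symmetric N-player Trust Game of Lim and Masuda models such exchanges in groups whose members alternate between investor and trustee. Their equilibrium analysis indicates that investment dies out in an infinite well-mixed population, for a one-parameter family of nonlinear payoffs. We strengthen this result for every positive investment function and every smooth imitation rule with positive slope. In an infinite population, each trajectory that initially contains both untrustworthy strategies converges exponentially to a single equilibrium without investment. We then fix the game and the imitation rule, and consider a large population of size $Z$ with parent-independent mutation at any rate $0<\mu\le1$. The stationary frequency of investing players is of order $\mu+Z^{-1}e^{-\Theta(Z\sqrt\mu)}$, so trust first falls and then rises as mutation increases. For $(\log Z/Z)^2\ll\mu\ll1$, we obtain the exact leading term and show that it is independent of the payoff nonlinearity. An example shows that this independence can fail for rarer mutation.

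**Index Terms:** Evolutionary game theory, trust game, multiplayer game, finite populations, mutation, global convergence

## I. Introduction

### A. Evolution of Trust in Groups

In the Trust Game, an investor can create a surplus by handing resources to a trustee, who may share the proceeds or keep them. Multi-player versions were introduced in [2] and, with fixed roles, in [3]. Recent studies add learning and environmental feedback [4] or calibrate the game to field data [5].

Lim and Masuda [1] introduced the symmetric $N$-player Trust Game (SNTG), in which every player takes both roles. Their main result for well-mixed populations is that trust does not evolve, whether the value of joint investment is sub-linear, linear or super-linear.

### B. Existing Results and Rationale for a Stochastic Analysis

The proofs in [1] locate the equilibria of the Fermi dynamics and examine their eigenvalues. Convergence from general initial states is supported there numerically. The population is infinite and has no mutation.

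These restrictions matter because the stable equilibria are only neutrally stable. When nobody invests, trustworthiness costs nothing. Mutation or random drift can then spread it until investment becomes profitable again. The equilibrium analysis does not tell us how often trust returns or how long it stays.

Several related results are known. Cressman and Schlag [6] studied convergence of the replicator dynamics in two-player games of perfect information, and Binmore and Samuelson [7] studied small perturbations near components of equilibria. Hart [8], Kuzmics [9] and Gorodeisky [10] proved that selection and mutation single out the backward induction outcome in large populations. The last of these needs no relation between population size and mutation rate, and is the closest qualitative precedent for our Theorem 2. These three papers use a separate population at each decision node and different revision rules, so they do not cover the SNTG.

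Quantitative results for finite populations usually assume weak selection [13], [14] or the rare-mutation limit [11], [15]. The range of validity of the latter is examined in [12]. Our bounds require neither limit.

### C. Contributions

For any positive investment function and any smooth imitation rule with positive slope, both held fixed, we obtain:

- Exponential convergence to a single equilibrium without investment in the infinite population, from every state containing both untrustworthy strategies (Theorem 1).
- Upper and lower bounds on stationary trust in large finite populations with parent-independent mutation. They hold for all $0<\mu\le1$ and agree up to constants in the prefactor and the exponent (Theorem 2).
- The exact leading term for $(\log Z/Z)^2\ll\mu\ll1$, which does not involve the nonlinearity (Theorem 3).

Proposition 4 gives an example in which the nonlinearity does affect the leading term for rarer mutation. Table I compares the settings. All our results concern well-mixed populations.

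**Table I.** Analytical results for the well-mixed SNTG.

| | Investment function | Imitation | Population | Conclusion |
|---|---|---|---|---|
| Ref. [1] | geometric sum | Fermi | infinite, no mutation | equilibria and their eigenvalues |
| This paper | any positive function | any smooth rule with positive slope | infinite, or finite with mutation | global convergence and the stationary amount of trust |

## II. Model

### A. Strategies

We use the game of [1]. A player invests ($i$) or not ($n$) as an investor, and is trustworthy ($t$) or untrustworthy ($u$) as a trustee. The frequencies of the strategies $it,iu,nt,nu$ form a point $y$ of the simplex $\triangle^3$, whose vertices are called IT, IU, NT and NU. We measure trust by
$$x=y_{it}+y_{iu}.$$
A group has $N_I\ge1$ investors and $N_T\ge1$ trustees. We write $N=N_I+N_T$. A player is an investor with probability $p_I=N_I/N$.

### B. Payoffs

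If $m$ investors invest and $g_t$ trustees are trustworthy, the payoffs are
$$\Pi_i=\frac{g_t}{N_T}\Big(1+r\frac{f(m)}m\Big)-1,\qquad \Pi_n=0,\qquad \Pi_t=\frac{rf(m)}{N_T},\qquad \Pi_u=\frac{f(m)}{N_T},\tag{1}$$
where $0<r<1$. Of the investment function we assume only that $f(0)=0$, $f(1)=1$ and $f(m)>0$ for $m\ge1$. It need not be monotone. Ref. [1] treats $f(m)=1+w+\dots+w^{m-1}$ with $w>0$.

### C. Infinite Populations

*1) Expected payoffs:* Let $h(x)=\mathbb E[f(M+1)/(M+1)]$, where $M$ is binomial with parameters $N_I-1$ and $x$. This polynomial is positive on $[0,1]$, and $h(0)=1$. An investing investor expects $(1+rh(x))(y_{it}+y_{nt})-1$. For a trustee, the expected value of $f(m)$ is $N_Ixh(x)$. The role-averaged payoffs $P_s$ therefore satisfy
$$\begin{aligned}P_{it}-P_{nt}=P_{iu}-P_{nu}&=A\equiv p_I\big[(1+rh(x))(y_{it}+y_{nt})-1\big],\\ P_{iu}-P_{it}=P_{nu}-P_{nt}&=B\equiv p_I(1-r)\,x\,h(x).\end{aligned}\tag{2}$$

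*2) Imitation dynamics:* A player copies another whose payoff exceeds its own by $z$ with probability $\rho(z)$. We assume that $\rho:\mathbb R\to(0,1)$ is twice continuously differentiable, with $\rho'>0$ and the normalisation $\rho(0)=1/2$. With $\phi(z)=\rho(z)-\rho(-z)$, the dynamics are
$$\dot y_s=y_sG_s,\qquad G_s=\sum_{s'}y_{s'}\phi(P_s-P_{s'}).\tag{3}$$
The Fermi rule $\rho(z)=1/(1+e^{-\beta z})$ with $\beta>0$ gives $\phi(z)=\tanh(\beta z/2)$, as in [1].

### D. Finite Populations

In a population of size $Z$, let $P^Z_s$ be the expected payoff of an $s$ player whose co-players are drawn without replacement from the other $Z-1$ players. At rate 1, each player picks a uniformly random member of the population and copies it according to $\rho$.

Each player also undergoes *mutation events* at rate $\mu$. At such an event it adopts strategy $s$ with probability $\sigma_s>0$, regardless of its current strategy. The $\sigma_s$ may favour the prosocial strategies. We write $\sigma_i=\sigma_{it}+\sigma_{iu}$.

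Thus some $s$ player switches to $s'\ne s$ at rate
$$Zy_s\big[y_{s'}\rho(P^Z_{s'}-P^Z_s)+\mu\sigma_{s'}\big].\tag{4}$$
This Markov chain is irreducible. We denote its stationary distribution by $\nu$ and expectation under $\nu$ by $\langle\cdot\rangle$. The long-run time average of trust is $\langle x\rangle$.

Throughout, $N_I,N_T,r,f,\rho$ and $\sigma$ are fixed. The constants in the theorems depend only on them.

## III. Results

We use the notation
$$q^*=\frac1{1+r},\qquad a(q)=\phi\big(p_I[(1+r)q-1]\big),\qquad \kappa=\phi'(0)\,p_I(1-r).\tag{5}$$
At the point $y_{nt}=q$ of the NT-NU edge, rare investing players grow at rate $a(q)$. This rate is positive exactly when $q>q^*$.

### A. Infinite Populations

**Theorem 1.** *Every solution of (3) with $y_{iu}(0)>0$ and $y_{nu}(0)>0$ satisfies*
$$\int_0^\infty x(t)\,dt\le C\log\frac1{y_{iu}(0)\,y_{nu}(0)}.\tag{6}$$
*It converges to a point of the NT-NU edge with $y_{nt}=q_\infty<q^*$. The convergence is exponential, and $t^{-1}\log x(t)\to a(q_\infty)<0$.*

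The limit lies on the segment $y_{nu}>r/(1+r)$ identified in [1]. Some restriction on the initial state is unavoidable, because IT and IU are equilibria. See Appendices A and B for the proof.

### B. Finite Populations

*1) All mutation rates:* Our main result is the following.

**Theorem 2.** *There are constants $c,C,Z_0>0$ such that, for all $Z\ge Z_0$ and all $0<\mu\le1$,*
$$c\Big(\mu+\frac{e^{-5Z\sqrt\mu}}{Z}\Big)\le\langle x\rangle\le C\Big(\mu+\frac{e^{-cZ\sqrt\mu}}{Z}\Big).\tag{7}$$

See Appendices C–H for the proof. In particular, trust vanishes as $Z\to\infty$ and $\mu\to0$, however the two limits are related.

The dependence on $\mu$ is not monotone. For $\mu\le Z^{-2}$, trust is of order $1/Z$. For $\mu\ge(\log Z/(cZ))^2$, it is of order $\mu$. For $\mu\le(\log Z/(10Z))^2$, the lower bound is at least $cZ^{-3/2}$. Together with $\langle x\rangle\ge c\mu$, these facts give
$$\inf_{0<\mu\le1}\langle x\rangle=\Theta\Big(\frac{\log^2Z}{Z^2}\Big).\tag{8}$$

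Informally, very rare mutation lets the population drift from NU all the way to NT, after which investors take over for a long time. With more mutation, investors appear soon after $y_{nt}$ passes $q^*$. Their investment rewards $nu$ more than $nt$ and pushes the population back before a large outbreak of trust can occur.

*2) Exact leading term:* For $0<q<q^*$, let
$$U(q)=\sigma_{nt}\log q+\sigma_{nu}\log(1-q)-\sigma_i\kappa\int_0^q\frac{dz}{|a(z)|}.\tag{9}$$
The derivative $U'$ decreases strictly from $+\infty$ to $-\infty$, so it has a unique zero $\bar q$.

**Theorem 3.** *Suppose that $Z\to\infty$, $\mu\to0$, $\mu Z^2/\log^2Z\to\infty$ and $\mu Z\to\theta\in[0,\infty]$. Then $\langle x\rangle/\mu\to L(\theta)$, where*
$$L(0)=\frac{\sigma_i}{\phi(p_I)}+\frac{\sigma_{nt}(1+r)^2}{\kappa r},\qquad L(\infty)=\frac{\sigma_i}{|a(\bar q)|},\tag{10}$$
*and, for $0<\theta<\infty$,*
$$L(\theta)=\sigma_i\int_0^{q^*}\frac{e^{2\theta U(q)}\,dq}{q(1-q)|a(q)|}\bigg/\int_0^{q^*}\frac{e^{2\theta U(q)}\,dq}{q(1-q)}.\tag{11}$$
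*In particular, $L$ does not depend on $f$.*

See Appendix I for the proof. For the Fermi rule and $\sigma_s=1/4$,
$$L(0)=\frac12\coth\frac{\beta p_I}2+\frac{(1+r)^2}{2\beta p_I\,r(1-r)}.$$
The values $p_I=3/5$, $r=0.8$ and $\beta=10$ used in [1] give $L(0)\approx2.19$ for every $w$.

*3) Nonlinearity under rare mutation:* The independence of $f$ does not extend to all mutation rates.

**Proposition 4.** *Take the Fermi rule, $\sigma_s=1/4$, $N_I=2$ and $f(2)=1+w$. If $r>1/2$ and $(1-r)(w-1)\ge2$, then*
$$\lim_{Z\to\infty}\lim_{\mu\to0}Z\langle x\rangle=\frac1{1-e^{-\beta p_I}}+\frac1{2\big(1-e^{-\beta p_I(1-r)(1+w)/2}\big)}.\tag{12}$$

See Appendix J for the derivation. In this range, stronger synergy reduces trust, because it makes a population of $it$ players more profitable to exploit.

## IV. Discussion

The failure of trust found in [1] is global, and it depends neither on the geometric form of the payoffs nor on the Fermi rule. It also withstands the random drift that repeatedly carries a finite population out of the stable segment. In the range of Theorem 3, the statement that nonlinearity has no effect holds even for the leading coefficient of the trust that remains.

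The rare-mutation limit gives a different picture. By (7) and (8), it can overstate trust by a factor of order $Z/\log^2Z$, at mutation rates for which far less than one mutation occurs per generation. Mutation has been found to enhance cooperation in direct reciprocity [18]. In the SNTG, raising it from a very low level suppresses trust.

We have not determined the sharp constant in the exponent of (7). Our constants are also not uniform in the group size or the selection strength, so the results do not cover selection of order $1/Z$. Proving the persistence of trust observed on networks in [1] remains a separate problem.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $Z$, $\mu$ or the state. A dot always denotes the derivative along (3), regarded as a function on $\triangle^3$.

### A. Growth Rates

Payoff differences are bounded, $\phi'>0$ and $B\ge cx$. The mean value theorem and (2) give
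$$G_{iu}-G_{it}\ge cx,\qquad G_{nu}-G_{nt}\ge cx.\tag{A.1}$$
This quantifies the monotonicity of $y_{iu}/y_{it}$ and $y_{nu}/y_{nt}$ used in [1]. Since $B\ge0$, we also have
$$G_{nu}\ge x\phi(-A)\ge x\big[\phi(p_I)-C(y_{it}+y_{nt})\big].\tag{A.2}$$

For $v=y_s\psi$ with $\psi$ smooth and positive, let $\gamma[v]=G_s+\dot\psi/\psi$, so that $\dot v=\gamma[v]v$. For
$$v_1=\frac{y_{iu}}{x+\alpha_1},\qquad v_2=\frac{y_{nu}}{1-x+\alpha_2},$$
differentiation gives
$$\gamma[v_1]=\frac{\alpha_1G_{iu}+y_{it}(G_{iu}-G_{it})}{x+\alpha_1},\qquad \gamma[v_2]=\frac{\alpha_2G_{nu}+y_{nt}(G_{nu}-G_{nt})}{1-x+\alpha_2}.\tag{A.3}$$
Fix $\alpha_2>0$ so small that the term $cxy_{nt}$ from (A.1) exceeds the term $\alpha_2Cxy_{nt}$ from (A.2). Then
$$\gamma[v_2]\ge x(c-Cy_{it}).\tag{A.4}$$

As a coordinate along the NT-NU edge we use $q=(1+x)y_{nt}\in[0,1]$. Since $h(0)=1$, Eq. (2) gives, uniformly on $\triangle^3$,
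$$G_{it},\,G_{iu}=a(q)+O(x),\qquad G_{nt}=-x\,[a(q)+\kappa(1-q)]+O(x^2).\tag{A.5}$$
Consequently,
$$\dot x=a(q)x+O(x^2),\qquad \dot q=-\kappa q(1-q)x+O(x^2).\tag{A.6}$$

### B. Proof of Theorem 1

The frequencies $y_{iu}$ and $y_{nu}$ stay positive. Consider
$$V=\log\frac{1-x+\alpha_2}{y_{nu}}+k\log\frac{x}{y_{iu}}\ge0.$$
By (A.1) and (A.3) with $\alpha_1=0$, the second logarithm has derivative at most $-cy_{it}$. For a large constant $k$, Eq. (A.4) thus gives $\dot V\le-cx$. Hence $\int_0^\infty x\,dt\le V(0)/c$. This implies (6), since $y_{iu}(0)y_{nu}(0)\le1/4$.

By (A.5), $|\dot y|\le Cx$. The trajectory therefore has finite length and converges, and its limit has $x=0$.

Suppose that $q_\infty\ge q^*$. Then $q(t)\ge q^*$ for all large $t$. This is clear if $q_\infty>q^*$. If $q_\infty=q^*$, it holds because $\dot q<0$ eventually, by (A.6). It follows that $\dot x/x\ge-Cx$ for large $t$. Since $x$ is integrable, $\log x$ is bounded below, which contradicts $x\to0$.

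Thus $q_\infty<q^*$ and $\dot x/x\to a(q_\infty)<0$. The bound $|\dot y|\le Cx$ makes the convergence of $y$ exponential. ∎

### C. The Generator

In Appendices C–G, $Z$ is sufficiently large and $\mu$ is sufficiently small, with no relation between them.

Let $\mathsf S[\cdot]$ denote the sum over the transitions out of a state, weighted by the rates (4). The generator is $\mathcal LF=\mathsf S[\Delta F]$, and the total rate is at most $2Z$. We use the standard drift method [19], which rests on $\langle\mathcal LF\rangle=0$ and on Dynkin's formula
$$\mathbb EF(y(\tau))=F(y(0))+\mathbb E\int_0^\tau\mathcal LF\,dt$$
for stopping times of finite mean.

Comparing sampling with and without replacement gives $P^Z_s=P_s+O(1/Z)$ for every strategy present. For a non-investing player acting as a trustee, exchangeability of the investors gives
$$\mathbb Ef(m)=N_I\frac{Zx}{Z-1}\,\mathbb E\Big[\frac{f(m)}m\,\Big|\,\text{the first investor invests}\Big]=N_Ix\,[h(x)+O(1/Z)]$$
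when $x>0$, and $\mathbb Ef(m)=0$ when $x=0$. Thus $P^Z_{nu}-P^Z_{nt}=B+O(x/Z)$. Therefore,
$$\mathcal Ly_s=\dot y_s+\mu(\sigma_s-y_s)+O\big(\min\{y_s,x\}/Z\big).\tag{A.7}$$

Imitation between $nt$ and $nu$ has total rate $Z[q(1-q)+O(x)]$. It leaves $x$ fixed and changes $q$ by $\pm(1+x)/Z$. All other transitions have total rate $O(Z(x+\mu))$. For a smooth function $F(x,q)$, Taylor's theorem and (A.7) now give
$$\mathcal LF=\dot F+\mu\big[\sigma_iF_x+b(q)F_q\big]+\frac{q(1-q)}{2Z}\Big[F_{qq}+O\Big(\frac1Z\Big)\Big]+O\Big(\mu x+\frac{x+\mu}Z\Big).\tag{A.8}$$
Here $b(q)=\sigma_{nt}(1-q)-\sigma_{nu}q$, and the error constants depend on $F$.

The next lemma controls a favoured strategy even when it is rare or absent. For a constant $K\ge1$, set
$$\delta=\frac KZ+\mu,\qquad T=\delta^{-1/2}+\frac\delta\mu,\qquad g_v=(v+\delta)^{-1/2}.$$

**Lemma 1.** *Let $v=y_s\psi$, with $\psi$ smooth and positive on $\triangle^3$, and let $\gamma_0>0$. If $K$ is large enough, the following hold.*

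*(a) At every state, $\mathsf S[|\Delta g_v|]\le C\frac{v+\mu}{v+\delta}\,g_v\le Cg_v$.*

*(b) Where $\gamma[v]\ge\gamma_0$, we have $\mathcal Lg_v\le-c\frac{v+\mu}{v+\delta}\,g_v$. If also $y_s>0$, then $\mathcal Lg_v\le-c$.*

*(c) The mean exit time from a set on which $\gamma[v]\ge\gamma_0$ is at most $CT$. If also $y_s>0$ on the set, it is at most $C\sqrt Z$.*

*Proof.* The transitions that change $y_s$ have total rate $O(Z(v+\mu))$. The others change $v$ by $O(v/Z)$. Hence $\mathsf S[|\Delta v|]\le C(v+\mu)$. Also, $|\Delta v|\le C/Z\le\delta/2$ for large $K$. This proves (a).

The product rule and (A.7) give
$$\mathcal Lv=\gamma[v]v+\mu\sigma_s\psi+O\big((v+\mu)(\mu+1/Z)\big).\tag{A.9}$$
This is at least $c(v+\mu)$ where $\gamma[v]\ge\gamma_0$. Taylor's theorem gives, with $C$ independent of $K$,
$$\mathcal Lg_v\le-\tfrac12(v+\delta)^{-3/2}\big[\mathcal Lv-C(v+\mu)/K\big].$$
The first claim of (b) follows for large $K$. If $y_s>0$, then $v\ge c/Z$, so $(v+\mu)/(v+\delta)\ge c$. Since $g_v\ge c$, the second claim follows.

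The quantity $\frac{v+\mu}{v+\delta}g_v$ is at least $c$ for $v\ge\delta$, and at least $(\mu/\delta)(2\delta)^{-1/2}$ for $v\le\delta$. Thus $\mathcal Lg_v\le-c\delta^{-1/2}/T$ where $\gamma[v]\ge\gamma_0$. Since $0<g_v\le\delta^{-1/2}\le\sqrt Z$, Dynkin's formula gives (c). ∎

### D. Dynamics on Edges

Mutation events form a Poisson process of rate $\mu Z$, whatever the state.

**Lemma 2.** *(a) Without mutation, the mean absorption time on the NT-NU edge is at most $2Z$.*

*(b) From any state on that edge with $y_{nt}>0$, the chain reaches NT before the next mutation event with probability at least $Z^{-1}e^{-5Z\sqrt\mu}$.*

*(c) Let $\mu\le Z^{-3/2}$. A single $it$ player among $nt$ players takes over before the next mutation event with probability at least $c$. The same holds for $iu$ among $it$, and for $nu$ among $iu$.*

*Proof.* (a) The count $k=Zy_{nt}$ moves up and down at rate $k(Z-k)/(2Z)$ each. The embedded simple random walk visits $k$ at most $2k(Z-k)/Z$ times on average, and each visit has mean duration $Z/(k(Z-k))$. Summing over $k$ proves (a).

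(b) Let $z_k$ be the probability in question, starting from $k$. It increases with $k$ and satisfies $z_0=0$, $z_Z=1$ and
$$\frac{k(Z-k)}{2Z}(z_{k+1}-2z_k+z_{k-1})=\mu Z\,z_k.$$
By this recursion, $1/z_1$ is a polynomial of degree $Z-1$ in the variable $\mu Z$. It equals $Z$ at zero. It vanishes at each eigenvalue of the operator on the left with zero boundary values.

That operator preserves the polynomials in $k$ of degree at most $j$ that vanish at $0$ and $Z$, and it multiplies the coefficient of $k^j$ by $-j(j-1)/(2Z)$. These numbers, for $j=2,\dots,Z$, are therefore its eigenvalues, as is classical for the Moran model [16]. Euler's product for $\sinh$ now gives
$$\frac1{z_1}=Z\prod_{j=2}^Z\Big(1+\frac{2\mu Z^2}{j(j-1)}\Big)\le Z\prod_{j\ge1}\Big(1+\frac{2\mu Z^2}{j^2}\Big)\le Ze^{\pi\sqrt2\,Z\sqrt\mu}.$$
Since $\pi\sqrt2<5$, this proves (b).

(c) By (2), the invader's payoff advantages along the three edges are $p_Irh(x)$, $p_I(1-r)h(1)$ and $p_I$, up to $O(1/Z)$. Without mutation, each jump of its count is thus upwards with probability at least $1/2+c$. It takes over with probability at least $c$, and each count is visited at most $C$ times on average. The mean absorption time is at most $\sum_kCZ/(k(Z-k))\le C\log Z$. A mutation event intervenes with probability at most $C\mu Z\log Z=o(1)$. ∎

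### E. A Trapping Region

For small $\eta>0$, define
$$\epsilon=\eta^{3/2},\qquad H=\frac x\epsilon+e^{(q-q^*)/\eta},\qquad \Omega=\{H\le4\}.$$
The set $\Omega$ contains NU. We claim that, for every sufficiently small $\eta$,
$$\dot H\le-x\quad\text{if }H\le6,\tag{A.10}$$
$$G_{it},\,G_{iu}\ge c\eta\quad\text{if }H>4\text{ and }x\le2\epsilon.\tag{A.11}$$

If $H\le6$, then $x\le6\epsilon$ and $q\le q^*+2\eta$. By (A.6),
$$\dot H=x\Big[\eta^{-3/2}a(q)-\eta^{-1}e^{(q-q^*)/\eta}\kappa q(1-q)+O(1)\Big],$$
with the error uniform in $\eta$. The bracket is at most $-c\eta^{-1/2}+O(1)$ for $q\le q^*-\eta$, and at most $C\eta^{-1/2}-c\eta^{-1}$ otherwise. This proves (A.10). In (A.11) we have $q>q^*+\eta\log2$, so the claim follows from (A.5).

We now fix such an $\eta$. In Appendices F and G, the constants and the thresholds on $Z$ and $\mu$ may depend on it.

For $x>0$, let $R=y_{it}/x$. By (A.4), we can fix $\zeta\in(0,1/2]$ such that $\gamma[v_2]\ge c$ on
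$$D'=\{x\ge\epsilon,\ R\le\zeta\}.$$
Let $D=\{x\ge2\epsilon,\ R\le\zeta/4\}$. Outside $\Omega\cup D$, either (A.11) applies, or $x\ge2\epsilon$ and $y_{it}\ge\zeta\epsilon/2$. By (A.1), (A.3) and $|G_{iu}|\le1$, we can fix $\alpha_1>0$ such that $\gamma[v_1]\ge c$ outside $\Omega\cup D$.

Finally, fix $K$ so that Lemma 1 applies to $v_1$ and $v_2$ on these sets, and to $y_{iu}$ on the set in (A.11).

### F. Return to the Trapping Region

**Lemma 3.** *From every state, the mean hitting time of $\Omega$ is at most $CT$.*

*Proof.* It suffices to construct, from every state, a trial of mean duration at most $CT$ that reaches $\Omega$ with probability at least $c$. The largest mean hitting time $t^*$ is finite, and it then satisfies $t^*\le CT+(1-c)t^*$. Every trial stops as soon as $\Omega$ is reached.

We first bound the probability of leaving $D'$. On $D'$, we have $\gamma[R]=-(1-R)(G_{iu}-G_{it})\le-c$. Eq. (A.9), with $\psi=1/x$ near $D'$, gives
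$$\mathcal LR\le-cR+C\mu\quad\text{on }D'.\tag{A.12}$$
Let $J=\max\{2\epsilon-x,0\}$. At states of $D'\setminus\Omega$ with $J>0$, Eqs. (A.7) and (A.11) give $\mathcal Lx\ge c$. Hence, on $D'\setminus\Omega$,
$$\mathcal L(J^3)\le-cJ^2+C(J+1/Z)/Z\le C/Z^2.$$
Start in $D'$ with $x\ge2\epsilon-1/Z$, and let $\tau$ be a stopping time no later than the exit from $D'\setminus\Omega$. Leaving $D'$ requires $R>\zeta$ or $J^3>\epsilon^3$. Dynkin's formula and Markov's inequality give
$$\Pr\big(y(\tau)\notin D'\big)\le R(0)/\zeta+C(\mu+Z^{-2})(1+\mathbb E\tau).\tag{A.13}$$

Each trial begins by waiting until the chain is in $\Omega\cup D$. By Lemma 1(c) for $v_1$, this takes mean time at most $CT$. We may thus continue from $D$.

*Case $\mu\ge Z^{-2}$.* Wait for the exit from $D'\setminus\Omega$. By Lemma 1(c) for $v_2$, this takes mean time at most $CT$. Since $\mu T\le\sqrt\mu+\delta$ is small, (A.13) shows that the exit is into $\Omega$ with probability at least $1/2$.

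*Case $\mu<Z^{-2}$.* Now $T\ge1/(\mu Z)\ge Z$. The trial has up to four further steps, and it is abandoned if a step fails.

*Step 1.* Run until $y_{it}=0$ or the chain exits $D'\setminus\Omega$. While $y_{it}>0$, we have $R\ge1/Z$, and so $\mathcal LR\le-c/Z$ by (A.12). The mean duration is therefore at most $CZ$. By (A.13), the step ends in $\Omega$ or with $y_{it}=0$ with probability at least $1/2$.

*Step 2.* From $y_{it}=0$, run until the time $\tau$ at which a mutation event occurs or $\Omega\cup\{x=0\}$ is reached. Then $\mathbb E\tau\le1/(\mu Z)$, and $x=y_{iu}>0$ before $\tau$. By Lemma 1 and (A.11), $\mathcal Lg_{y_{iu}}$ is at most $-c$ when $x<2\epsilon$, and at most $C$ otherwise. Thus
$$\mathbb E\int_0^\tau\mathbf 1_{\{x\ge2\epsilon\}}\,dt\ge c\,\mathbb E\tau-C\sqrt Z.\tag{A.14}$$
The step ends with a mutation event with probability $\mu Z\,\mathbb E\tau$. If this is at most $1/2$, we reach $\Omega\cup\{x=0\}$ with probability at least $1/2$ and go to Step 4.

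Otherwise, multiply (A.14) by $\sigma_{nu}\mu Z$ and use $\mu Z^{3/2}\to0$. With probability at least $c$, the step then ends with a mutation to $nu$ from a state with $x\ge2\epsilon$, and we go to Step 3.

*Step 3.* Now $R=0$, $x\ge2\epsilon-1/Z$ and $y_{nu}>0$. Run until $y_{nu}=0$ or the chain exits $D'\setminus\Omega$. The mean duration is at most $C\sqrt Z$, so the probability of leaving $D'$ is $o(1)$ by (A.13). During this step $g_{v_2}$ is a supermartingale. The probability of ending with $y_{nu}=0$ is thus at most $\sqrt{\delta/(\delta+c/Z)}\le1-c$, because $\delta\le(K+1)/Z$. Hence $\Omega$ is reached with probability at least $c$.

*Step 4.* From $x=0$, run until the fourth mutation event, which takes mean time $4/(\mu Z)$. By Lemma 2(a) and Jensen's inequality, NT or NU is reached before the first event with probability at least $e^{-2}$. From NT, with probability at least $c$, the next three events produce $it$, $iu$ and $nu$, and each takes over before the following event (Lemma 2(c)). In both cases the chain reaches NU, which lies in $\Omega$. ∎

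### G. Escape from the Trapping Region

Put $\omega=\min\{1,\mu Z\}$ and $\lambda=\omega/\sqrt\mu$. Then
$$\lambda\mu\le\omega,\qquad\lambda^2/Z\le\omega,\qquad\lambda/Z\le\sqrt\mu,\qquad\mu/\delta\ge c\,\omega.\tag{A.15}$$

**Lemma 4.** *From every state in $\Omega$, the mean hitting time of $\{H\ge6\}$ is at least $c\mu^{-1}e^{c\lambda}$.*

*Proof.* We first bound the time needed to reach level 5. Let $F=-e^{-kH}$. Since $H_q$ is bounded away from zero, a large constant $k$ gives $F_{qq}\le-c$. By (A.10), $\dot F\le-cx$ on $\{H\le6\}$, so (A.8) gives $\mathcal LF\le C\mu$ there. By Dynkin's formula, the mean time from $\Omega$ to $\{H\ge5\}$ is at least $c/\mu$. On arrival, $H\le11/2$.

We next show that, from $H\le11/2$, the probability of reaching $\{H\ge6\}$ before $\Omega$ is at most $Ce^{-c\lambda}$. Let $\ell=c_0\lambda$, where $c_0\le1$ is a small constant chosen below. We may assume $\lambda\ge\lambda_0$ for a large constant $\lambda_0\ge1/c_0$, since the claim is otherwise trivial. Write $v=y_{iu}$ and $g=g_v$, and define
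$$W=e^{\ell H}\big(1+\lambda\sqrt\delta\,g\big),\qquad\text{so that}\qquad e^{\ell H}\le W\le(1+\lambda)e^{\ell H}.$$

On $\{H\le6\}$, we have $\mathcal LH\le-x+C(\mu+1/Z)$. Also, $|\ell\Delta H|\le C\sqrt\mu$. The product rule gives
$$\frac{\mathcal LW}W\le\ell\Big(-x+C\mu+\frac{C\ell}Z\Big)+\frac{\lambda\sqrt\delta}{1+\lambda\sqrt\delta\,g}\;\mathsf S\big[e^{\ell\Delta H}\Delta g\big].\tag{A.16}$$
By (A.15), the first term is at most $-\ell x+Cc_0\omega$. By Lemma 1(a), the sum in the second term differs from $\mathcal Lg$ by at most $C\sqrt\mu\,\frac{v+\mu}{v+\delta}g$. That sum is therefore at most $Cg$ everywhere, and at most $-c\frac{v+\mu}{v+\delta}g\le-c\omega g$ where (A.11) applies.

On $\{4<H<6\}$ there are three cases.

1. Let $x<2\epsilon$ and $v<\lambda^2\delta$. Then $\lambda\sqrt\delta\,g\ge1/2$, so the second term of (A.16) is at most $-c\omega$. We fix $c_0$ so small that the total is negative.
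2. Let $x<2\epsilon$ and $v\ge\lambda^2\delta$. The second term is negative. The first is at most $\ell\delta(-\lambda^2+C\lambda)$, which is negative for large $\lambda_0$.
3. Let $x\ge2\epsilon$. The total is at most $-2\epsilon c_0\lambda+C$, which is negative for large $\lambda_0$.

Thus $W$ is a supermartingale until the chain leaves $\{4<H<6\}$. By optional stopping, the probability in question is at most $(1+\lambda)e^{-\ell/2}\le Ce^{-c\lambda}$.

Let $p=\min\{1,Ce^{-c\lambda}\}$, and let $t_*$ be the smallest mean hitting time of $\{H\ge6\}$ from $\Omega$. The strong Markov property gives $t_*\ge c/\mu+(1-p)t_*$. Hence $t_*\ge c/(\mu p)$. ∎

A trajectory alternates between passages from $\Omega$ to $\{H\ge6\}$ and returns to $\Omega$. The set $\{H\ge6\}$ is occupied only during the returns. Lemmas 3 and 4 and the ergodic theorem give $\nu(H\ge6)\le C\mu Te^{-c\lambda}$.

If $\mu Z\le1$, then $\lambda=Z\sqrt\mu$ and $\mu T\le\mu\sqrt Z+\delta\le C(1+\lambda^2)/Z$. If $\mu Z\ge1$, then $\lambda=\mu^{-1/2}$ and $\mu T\le C$. After decreasing $c$, both cases give
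$$\nu(H\ge6)\le C\big(\mu^2+Z^{-1}e^{-cZ\sqrt\mu}\big).\tag{A.17}$$

### H. Proof of Theorem 2

*1) Upper bound:* The bound is trivial if $\mu$ is bounded away from zero, so let $\mu$ be small. Take $F=x+(1+r)y_{nt}$. Every state satisfies $x/Z\le x^2$. Thus (A.5) and (A.7) give
$$\mathcal LF=-x\Big\{a(q)\big[(1+r)q-1\big]+(1+r)\kappa q(1-q)\Big\}+O(x^2+\mu).$$
Both terms in braces are non-negative. The first vanishes only at $q^*$, where the second is positive, so their sum is at least $c$ on $[0,1]$. From $\langle\mathcal LF\rangle=0$ we obtain
$$\langle x\rangle\le C_1\big(\mu+\langle x^2\rangle\big),$$
where $C_1$ does not depend on $\eta$. Moreover,
$$\langle x^2\rangle\le6\epsilon\langle x\rangle+\nu(H\ge6).\tag{A.18}$$
Choose $\eta$ so small that $6\epsilon C_1\le1/2$. Eq. (A.17) then gives the upper bound.

*2) Lower bound:* Since $\mathcal Lx\ge-x+\mu(\sigma_i-x)$, we have $\langle x\rangle\ge\sigma_i\mu/2$. This suffices for $\mu>Z^{-3/2}$, because then $Z^{-1}e^{-5Z\sqrt\mu}\le\mu$.

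Let $\mu\le Z^{-3/2}$. Write $\mathcal L=\mathcal L_0+\mu Z(\mathcal M-I)$, where $\mathcal L_0$ generates imitation and $\mathcal M$ is the transition matrix of one mutation event. Stationarity gives
$$\nu=\nu\mathcal M\mathcal Q,\qquad\mathcal Q=\mu Z(\mu Z-\mathcal L_0)^{-1}.\tag{A.19}$$
The matrix $\mathcal Q$ describes imitation alone, run for an independent exponential time of rate $\mu Z$. Lemma 2(b) and (c) give
$$\nu(\mathrm{NT})\ge\nu(x=0)\,\sigma_{nt}Z^{-1}e^{-5Z\sqrt\mu},\qquad\nu(\mathrm{IT})\ge c\,\nu(\mathrm{NT}).$$
If $\nu(x=0)\ge1/2$, we use $\langle x\rangle\ge\nu(\mathrm{IT})$. Otherwise, $\langle x\rangle\ge\nu(x>0)/Z\ge1/(2Z)$. In both cases $\langle x\rangle\ge cZ^{-1}e^{-5Z\sqrt\mu}$. Averaging this with $\langle x\rangle\ge\sigma_i\mu/2$ completes the proof. ∎

### I. Proof of Theorem 3

We pass to the limit in the stationary equation, in the spirit of stochastic averaging [17].

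Under the hypotheses, $Z^{-2}=o(\mu)$, and Theorem 2 gives $\langle x\rangle=O(\mu)$. For each small $\eta$, Eq. (A.17) gives $\nu(H\ge6)=o(\mu)$. Since $\eta$ is arbitrary, (A.18) gives $\langle x^2\rangle=o(\mu)$.

Along a subsequence, the law of $q$ converges weakly to a probability measure $\nu_0$, and the measures $\mu^{-1}\langle x\mathbf 1_{\{q\in\cdot\}}\rangle$ converge weakly to a finite measure $\xi$ on $[0,1]$. Both limits are supported on $[0,q^*]$, because $q>q^*+2\eta$ implies $H>6$. It suffices to show that every such $\xi$ has total mass $L(\theta)$.

Let $\chi$ be smooth. Apply $\langle\mathcal LF\rangle=0$, (A.6) and (A.8) to $F=x\chi(q)$, and divide by $\mu$. In the limit, $\int a\chi\,d\xi+\sigma_i\int\chi\,d\nu_0=0$. Hence
$$\sigma_i\nu_0=|a|\,\xi.\tag{A.20}$$
The same calculation for $F=\chi(q)$, combined with (A.20), gives
$$\frac{\sigma_i}{2\mu Z}\big\langle q(1-q)\chi''(q)\big\rangle\longrightarrow-\int\Psi\chi'\,d\xi,\qquad\Psi=b\,|a|-\sigma_i\kappa\,q(1-q).\tag{A.21}$$
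We have $\Psi(0)>0>\Psi(q^*)$, and $\Psi=q(1-q)|a|U'$ on $(0,q^*)$.

*1) The case $\theta=0$:* Taking $\chi=q^2$ shows that $\langle q(1-q)\rangle\to0$. Thus $\nu_0$ is the point mass at $0$. By (A.20), $\xi$ consists of a mass $\sigma_i/\phi(p_I)$ at $0$ and possibly a mass at $q^*$. Taking $\chi=q$ gives $\int\Psi\,d\xi=0$, so the latter mass is $\sigma_{nt}/[\kappa q^*(1-q^*)]$. The two masses sum to $L(0)$.

*2) The case $\theta=\infty$:* Eq. (A.21) gives $\Psi\xi=0$, so $\xi$ is concentrated at $\bar q$. By (A.20), its mass is $\sigma_i/|a(\bar q)|$.

*3) The case $0<\theta<\infty$:* Regard $\Lambda=q(1-q)|a|\,\xi$ as a measure on $\mathbb R$. It has no mass outside $(0,q^*)$. Eqs. (A.20) and (A.21) say that $\Lambda'=2\theta\Psi\xi$ in the sense of distributions on $\mathbb R$.

On $(0,q^*)$, this reads $\Lambda'=2\theta U'\Lambda$. Thus $\Lambda$ has a density proportional to $e^{2\theta U}$. This density tends to zero at both endpoints, so $\Lambda'$ has no atom there. Since $\Psi$ is non-zero at the endpoints, $\xi$ has no atom there either.

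Therefore $\xi$ has a density proportional to $e^{2\theta U}/[q(1-q)|a|]$. The normalisation $\int|a|\,d\xi=\sigma_i$ from (A.20) gives (11). ∎

### J. Derivation of Eq. (12)

For fixed $Z$ and $\mu\to0$, the matrix $\mathcal Q$ tends to the matrix of absorption probabilities. By (A.19), $\nu$ tends to the stationary law of a chain on the four vertices, as in [11]. Since $\sigma_s=1/4$, we may take its rates to be the fixation probabilities
$$\Big[\sum_{k=0}^{Z-1}\exp\Big(-\beta\sum_{j=1}^k\Delta_j\Big)\Big]^{-1},$$
where $\Delta_j=\Delta(j/Z)+O(1/Z)$ is the mutant's payoff advantage when it has $j$ players. This probability equals $1/Z$ on the neutral edge. It is exponentially small in $Z$ if $\Delta(0)<0$. If $\Delta>0$ on $[0,1]$, it tends to $1-e^{-\beta\Delta(0)}$ by dominated convergence.

Here $h(x)=1+(w-1)x/2$. On the IU-NT edge,
$$P_{iu}-P_{nt}=p_I\big\{h(x)[r(1-x)+(1-r)x]-x\big\}\ge p_I[(1-r)h(x)-x]>0.$$
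On the IT-NU edge, $P_{it}-P_{nu}=p_I\{[1+(2r-1)h(x)]x-1\}$, which is negative at NU and positive at IT.

Thus all rates are exponentially small except the neutral ones and the following four:

- NT→IT and NT→IU, each with $\Delta(0)=p_Ir$;
- IT→IU, with $\Delta(0)=p_I(1-r)(1+w)/2$;
- IU→NU, with $\Delta(0)=p_I$.

The balance equations give $\nu(\mathrm{NU})\to1$. The probability flux from NU to NT is then $(1+o(1))/Z$. Asymptotically, half of it passes through IT and all of it passes through IU. Dividing these fluxes by the exit rates from IT and IU, and adding, gives (12). ∎
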